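# Small-Time Global Boundary Control of a Parabolic–Elliptic PDE System with Superquadratic Absorption: the Threshold Is Cubic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a parabolic–elliptic system on a smooth bounded domain whose parabolic equation contains an absorption term growing like $|u|^{p-1}u$, with $p>2$. The only control is the flux of the parabolic component through an open part of the boundary. We prove that the system is globally approximately controllable in arbitrarily short time if and only if both coupling coefficients are nonzero and $p\le 3$. On an interval, the same condition is necessary and sufficient for steering every initial state exactly to every steady state in arbitrarily short time with one scalar input. In that case, a sampled-data sliding mode law achieves the transfer despite a bounded matched perturbation. The proof uses a boundary layer as an actuator: the elliptic equation converts its mass into a force acting on the whole domain.

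## 1. Introduction

Parabolic–elliptic systems describe a diffusing quantity coupled to a field that adjusts instantaneously, as in electrochemistry, chemotaxis and activator–inhibitor models. Their reaction terms are usually superlinear. In the FitzHugh–Nagumo model with a fast inhibitor, for example, the reaction is cubic.

The boundary control theory of these systems is mostly linear. Alalabi and Morris (2023) designed backstepping controllers and observers, and Wang and Fridman (2026) treated singularly perturbed versions. Fenza et al. (2025) allowed globally Lipschitz nonlinearities. Null controllability by an interior control was studied by Fernández-Cara et al. (2013). Labbadi and Lamrani (2025) introduced a sliding mode law for the linear system with a matched boundary perturbation. Their analysis assumes an a priori bound on a state-dependent remainder, together with a damping condition. This leaves open whether a boundary input can bring a superlinear system to rest quickly from an arbitrary state.

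For a single parabolic equation the answer is negative. Global approximate controllability holds for Lipschitz nonlinearities (Fabre et al., 1995), but it fails for power absorption (Henry, 1978) and even for certain logarithmically superlinear terms (Fernández-Cara and Zuazua, 2000). The cause is an interior bound, independent of the control, of the type found by Keller (1957) and Osserman (1957). Positive results for cubic equations therefore need a long time (Aniţa and Tataru, 2002; Coron and Trélat, 2004) or small data (Xiang et al., 2026).

In feedback design, the elliptic coupling is usually regarded as a further difficulty. We show that it removes this obstruction, however weak the coupling is. A large boundary value creates a layer of the form $\operatorname{dist}(x,\partial\Omega)^{-2/(p-1)}$. This profile has infinite mass exactly when $p\le3$, and the elliptic equation transmits that mass instantly to every point.

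For absorption exponents $p>2$, the contributions are as follows.

1. In every dimension, we characterize small-time global approximate controllability from an arbitrary open part of the boundary.
2. In dimension one, we characterize small-time global exact controllability to steady states. No controllability assumption is made on the linearization.
3. In dimension one, we obtain fixed-time convergence under bounded matched perturbations, with a unique closed-loop solution.

The new ingredient is the boundary layer construction of Lemmas 2 and 3. Lemma 4 adapts the saturation method of Agrachev and Sarychev (2005), in the form used for parabolic equations by Glatt-Holtz et al. (2018) and Nersesyan (2021). In those works the controls act throughout the domain. The dissipation of a boundary layer also plays a role in Marbach (2014), where an additional spatially uniform control is available. The disappearance of our layer is related to the removable boundary singularities of Marcus and Véron (2001).

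## 2. Problem Statement

Let $\Omega\subset\mathbb R^n$ be bounded, connected and smooth, and let $\Gamma$ be a nonempty open subset of $\partial\Omega$. When $n=1$, we take $\Omega=(0,1)$ and $\Gamma=\{1\}$. Consider

$$
u_t=\Delta u-\rho u-f(u)+\alpha v,\qquad 0=\Delta v-\gamma v+\beta u\qquad\text{in }\Omega, \tag{1}
$$

$$
\partial_\nu u=(\omega+d)\mathbf 1_\Gamma,\qquad \partial_\nu v=0\quad\text{on }\partial\Omega,\qquad u(\cdot,0)=u_0. \tag{2}
$$

Here $\rho,\alpha,\beta\in\mathbb R$ and $\gamma>0$. The control $\omega$ belongs to $L^2(\Gamma\times(0,T))$, and $d$ is an unknown bounded perturbation. Throughout the paper we assume:

**(F)** $f\in C^2(\mathbb R)$, $f(0)=f'(0)=0$, and for some $p>2$, $f'(\xi)/|\xi|^{p-1}\to p$ as $|\xi|\to\infty$.

Examples are $|\xi|^{p-1}\xi$ and $\xi^3+c\xi^2$. The linear system of Labbadi and Lamrani (2025) corresponds to $n=1$ and $f=0$, which (F) excludes.

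Put $\kappa=\alpha\beta$ and $h(\xi)=\rho\xi+f(\xi)$. Let $\mathcal K=(\gamma-\Delta)^{-1}$ with Neumann conditions. Then $v=\beta\mathcal Ku$, and (1) reduces to

$$
u_t=\Delta u-h(u)+\kappa\mathcal Ku. \tag{3}
$$

By (F), there is $c_0>0$ such that

$$
h'\ge-c_0,\qquad \xi h(\xi)\ge\tfrac12|\xi|^{p+1}-c_0\xi^2,\qquad |h(\xi)|\le c_0(|\xi|+|\xi|^p). \tag{4}
$$

We write $\|\cdot\|_q$ for the norm of $L^q(\Omega)$, and set

$$
\ell(x)=\operatorname{dist}(x,\partial\Omega),\qquad b=\frac2{p-1}.
$$

Thus $b<2$, and $b\ge1$ exactly when $p\le3$. The goal is to steer arbitrary initial states to prescribed targets in arbitrarily short time, and then to make this transfer insensitive to $d$.

## 3. Main results

### 3.1 Controllability and robust stabilization

**Theorem 1.** *Assume (F) and $d=0$.*

*(i) Suppose that $\alpha\beta\ne0$ and $p\le3$. For all $T,\varepsilon>0$ and $u_0,u_1\in L^2(\Omega)$, there is a control such that $\|u(T)-u_1\|_2\le\varepsilon$.*

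*(ii) Suppose that $\alpha\beta=0$ or $p>3$. For every $u_0\in L^\infty(\Omega)$, there is $M$ such that $|u(x,t)|\le M\ell(x)^{-b}$ for all controls and all times. In particular, approximate controllability fails for every $T$. Moreover, there is $T_0>0$ such that no control steers $u_0\equiv1$ to zero in a time $T\le T_0$.*

For $n=1$, a *steady state* is a time-independent solution $\bar u\in C^2[0,1]$ corresponding to a constant input $\bar\omega$ and $d=0$. The origin is one.

**Theorem 2.** *Assume (F), $n=1$ and $d=0$. The following statements are equivalent.*

*(a) $\alpha\beta\neq0$ and $p\le3$.*

*(b) For every $T>0$, every steady state $\bar u$ and every $u_0\in L^2(0,1)$, some control gives $u(T)=\bar u$.*

*When (a) holds, the control can be chosen with $\|\omega\|_{L^2(0,T)}\le C(T,\bar u)$, independently of $u_0$.*

To reject the perturbation, fix $T$ and $\bar u$. For each $z\in L^2(0,1)$, select a control $\hat\omega[z]$ given by Theorem 2, with $\hat\omega[\bar u]\equiv\bar\omega$. On $[kT,(k+1)T)$, let $\hat u$ be the unperturbed solution that starts from the sample $z_k=u(kT)$ under this control. Apply

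$$
\omega(t)=\hat\omega[z_k](t-kT)-K\operatorname{sign}s(t),\qquad s(t)=u(1,t)-\hat u(1,t). \tag{5}
$$

As usual, $\operatorname{sign}0=[-1,1]$, and a solution is a weak solution for some measurable selection. This is an integral sliding mode in the sense of Utkin and Shi (1996). A collocated boundary relay was also used by Guzmán and Hernández (2023).

**Theorem 3.** *Assume (F), $n=1$, $\alpha\beta\ne0$ and $p\le3$. Let $K>0$ and $|d|\le K$. For every $u_0\in L^2(0,1)$, the closed loop (1), (2), (5) has a unique solution, and $u(t)=\bar u$ for all $t\ge T$.*

*If the samples $z_k$ have errors of $L^2$ norm at most $\varepsilon$, every solution satisfies $\|u(kT)-\bar u\|_2\le e^{CT}\varepsilon$ for $k\ge1$. The constant $C$ depends only on the coefficients and $f$.*

*Suppose also that the Neumann operator $A=\partial_{xx}-h'(\bar u)+\kappa\mathcal K$ has simple eigenvalues and that none of its eigenfunctions vanishes at $x=1$. Then $\hat\omega$ can be selected so that $\bar u$ is Lyapunov stable in $L^2$.*

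**Remark 1.** The controls that we construct are very large, and we give no explicit estimate of their size. We do not claim that $z\mapsto\hat\omega[z]$ is continuous. ▲

### 3.2 Well-posedness

It is convenient to allow a flux $\partial_\nu u=g$ on the whole boundary. For a time interval $J$, put $Y(J)=C(J;L^2)\cap L^2(J;H^1)$. Let $\mathcal P_t=e^{t(\Delta+c_0+|\kappa|\mathcal K)}$, with Neumann conditions. This semigroup preserves positivity.

**Proposition 1.** *For $u_0\in L^2(\Omega)$ and $g\in L^2(\partial\Omega\times(0,T))$, equation (3) has a unique weak solution in $Y([0,T])\cap L^{p+1}(\Omega\times(0,T))$. The difference $e$ of two solutions, with fluxes $g$ and $\tilde g$, satisfies*

$$
\|e(t)\|_q\le e^{Ct}\big(\|e(0)\|_q+C\|g-\tilde g\|_{L^q(\partial\Omega\times(0,t))}\big),\qquad q=1,2. \tag{6}
$$

*If $g=\tilde g$, then*

$$
|e(t)|\le\mathcal P_t|e(0)|,\qquad \|e(t)\|_2\le C_t\|e(0)\|_1\quad(t>0). \tag{7}
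$$

*The constants do not depend on the solutions or on the fluxes.*

By (6), the solution map extends continuously to initial data in $L^1(\Omega)$.

## 4. Proofs of the main results

**Proof of Proposition 1.** After adding a multiple of the identity, the operator $u\mapsto-\Delta u+h(u)-\kappa\mathcal Ku$ is monotone, hemicontinuous and coercive on $H^1\cap L^{p+1}$. Existence and uniqueness follow from Lions (1969, Chapter 2).

The difference solves $e_t=\Delta e-ae+\kappa\mathcal Ke$ with a coefficient $a\ge-c_0$. Testing with $e$, and with approximations of $\operatorname{sign}e$, gives (6). Kato's inequality gives the first part of (7). The second follows from $\mathcal P_t=e^{t(c_0+|\kappa|\mathcal K)}e^{t\Delta}$. ∎

Solutions with smooth compatible data are bounded and classical. By (6), all other solutions are limits of such solutions.

### 4.1 Preliminary estimates

Let $H_t$ be the Neumann heat kernel. The kernel of $\mathcal K$ is

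$$
G(x,y)=\int_0^\infty e^{-\gamma t}H_t(x,y)\,dt.
$$

It is symmetric, bounded below by a positive constant, and bounded away from the diagonal. Also $\|G(\cdot,y)\|_1=1/\gamma$. By dominated convergence, $y\mapsto G(\cdot,y)$ is continuous from $\overline\Omega$ into $L^1$.

The kernel of $\mathcal K^2$ is $\int_0^\infty te^{-\gamma t}H_t\,dt\le G+C$, and $e^{t\Delta}\mathcal K\le e^{\gamma t}\mathcal K$. Hence, in the sense of kernels,

$$
\mathcal K^2\le C\mathcal K,\qquad \mathcal P_t\mathcal K\le C\mathcal K\quad(0\le t\le1). \tag{8}
$$

Let $\zeta$ solve $-\Delta\zeta=1$ with $\zeta=0$ on $\partial\Omega$. Then $\zeta$ is comparable to $\ell$. Since $bp=b+2$, for $C_1$ large the function $\Phi=C_1\zeta^{-b}$ satisfies

$$
\Delta\Phi\le\tfrac14\Phi^p,\qquad \zeta\Phi\in L^1(\Omega). \tag{9}
$$

The integrability uses $p>2$.

If $W\ge0$ vanishes on $\partial\Omega$ and $W_t\le\Delta W+F$, testing with $\zeta$ gives

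$$
\int_{t_1}^{t_2}\!\!\int_\Omega W\le\int_\Omega\zeta W(t_1)+\int_{t_1}^{t_2}\!\!\int_\Omega\zeta F. \tag{10}
$$

Write $\Omega_\delta=\{\ell>\delta\}$.

**Lemma 1.** *Suppose that $y(\cdot,0)\le0$, $y\le M$ and $y_t-\Delta y\le M$ on $\overline{\Omega_\delta}\times[0,\tau]$, where $M\ge0$. Then $y\le C_\delta M\tau$ on $\Omega_{2\delta}\times[0,\tau]$.*

*Proof.* Take a smooth $\varphi\ge0$ that vanishes on $\Omega_{2\delta}$ and equals one outside $\Omega_\delta$. Compare $y$ with $M\varphi+M(1+\|\Delta\varphi\|_\infty)t$. ∎

### 4.2 A boundary layer with prescribed mass

For a ball $B$, let $jB$ denote the concentric ball with $j$ times its radius.

**Lemma 2.** *Let $p\le3$, $0<\tau\le1$ and $\varepsilon>0$. Let $B$ be a ball centered at $y_0\in\Gamma$, with $3B\cap\partial\Omega\subset\Gamma$. There is a family $(U_r)_{r\in\mathbb R}$ of classical solutions of*

$$
U_t=\Delta U-h(U)\quad\text{in }\Omega\times(0,\tau),\qquad U(\cdot,0)=0,
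$$

*such that $r\mapsto\partial_\nu U_r$ is continuous into $L^2(\partial\Omega\times(0,\tau))$ and*

$$
\int_0^\tau\!\!\int_\Omega U_r=r,\qquad \int_0^\tau\!\!\int_\Omega|U_r|=|r|,\qquad |U_r|\le e^{c_0}\Phi, \tag{11}
$$

$$
\|U_r(\tau)\|_1+\int_0^\tau\!\!\int_{\Omega\setminus2B}|U_r|+\int_0^\tau\!\!\int_{\partial\Omega\setminus\Gamma}|\partial_\nu U_r|\le\varepsilon. \tag{12}
$$

*Proof.* Choose $m\in C_c^\infty(B)$ and $\chi\in C_c^\infty(0,1)$ with values in $[0,1]$, such that $m=1$ near $y_0$ and $\chi=1$ on $[1/4,3/4]$. For $a\in\mathbb R$ and $0<\sigma<\tau/2$, let $U$ be the solution with Dirichlet data

$$
U(x,t)=a\,m(x)\chi(t/\sigma)\qquad\text{on }\partial\Omega.
$$

By comparison, $U$ has the sign of $a$ and is nondecreasing in $a$. By Schauder estimates, $U$ and $\nabla U$ depend continuously on $a$ in the uniform norm.

*Step 1: the layer disappears, uniformly in $a$.* By (4), the function $V=e^{-c_0t}|U|$ satisfies

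$$
V_t\le\Delta V-\tfrac12V^p.
$$

Comparison with $\Phi$ gives $V\le\Phi$. Let $R_B$ be the radius of $B$. Comparison on $\Omega\setminus\overline B$ with a large multiple of $(|x-y_0|-R_B)^{-b}$ gives $V\le C_B$ outside $2B$. Neither bound depends on $a$ or $\sigma$.

By Lemma 1, $V(\cdot,\sigma)\to0$ locally uniformly in $\Omega$ as $\sigma\to0$, uniformly in $a$. Since $\zeta\Phi$ is integrable,

$$
\mu_\sigma:=\sup_a\int_\Omega\zeta V(\sigma)\longrightarrow0.
$$

For $t\ge\sigma$, the function $V$ vanishes on $\partial\Omega$. Thus (10) gives $\int_\sigma^\tau\int_\Omega V\le\mu_\sigma$. Also $\|V(t)\|_1$ is nonincreasing for $t\ge\sigma$. Consequently,

$$
\|V(\tau)\|_1\le\frac{2\mu_\sigma}\tau,\qquad
\int_0^\tau\!\!\int_{\Omega\setminus2B}V\le C_B|\Omega|\sigma+\mu_\sigma.
$$

Take a smooth $\varphi_1\ge0$ that vanishes on $2B$ and equals one outside $3B$. On $\partial\Omega\setminus B$ we have $V=0$ and $\partial_\nu V\le0$. Testing with $\varphi_1$ therefore yields

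$$
\int_0^\tau\!\!\int_{\partial\Omega}\varphi_1|\partial_\nu V|
\le\|\Delta\varphi_1\|_\infty\int_0^\tau\!\!\int_{\Omega\setminus2B}V.
$$

We can now fix $\sigma$ so that (12) holds for every $a$.

*Step 2: the mass is unbounded.* By (4), the function $Z=e^{c_0t}|U|$ satisfies $Z_t\ge\Delta Z-c_0Z^p$.

Choose a smooth $\varphi$ with $0\le\varphi\le1$ and $\varphi(y_0)=1$. Take its support so small that $m=1$ there and $\ell$ is smooth on its intersection with $\overline\Omega$. Fix $c>0$ with $c_0c^{p-1}\le1$. For $a\neq0$, put

$$
\ell_a=\ell+(c/|a|)^{1/b},\qquad \Psi=c\,\varphi^2\ell_a^{-b}.
$$

Since $b\ge1$, we have $b(b+1)\ge2$. Young's inequality then gives

$$
\begin{aligned}
\Delta\Psi&\ge c\big[b(b+1)\varphi^2\ell_a^{-b-2}-C\varphi\ell_a^{-b-1}-C\ell_a^{-b}\big]\\
&\ge c\,\varphi^2\ell_a^{-b-2}-C\ell^{-b}\ \ge\ c_0\Psi^p-C\ell^{-b},
\end{aligned}
$$

with $C$ independent of $a$.

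For $t\in[\sigma/4,3\sigma/4]$, the function $W=(\Psi-Z)_+$ vanishes on $\partial\Omega$ and satisfies $W_t\le\Delta W+C\ell^{-b}$. Moreover $W\le c\ell^{-b}$. By (9) and (10), its integral over this time interval and $\Omega$ is bounded independently of $a$. Hence

$$
\int_0^\tau\!\!\int_\Omega Z\ge\frac\sigma2\int_\Omega\Psi-C.
$$

The right side tends to infinity as $|a|\to\infty$, because $b\ge1$.

The map $a\mapsto\int_0^\tau\int_\Omega U$ is therefore a continuous, strictly increasing bijection of $\mathbb R$. Parametrizing the solutions by its value $r$ proves the lemma. ∎

### 4.3 Proof of Theorem 1(i)

For a control $\omega$ of duration $\tau$, let $S(\omega)z$ be the state reached from $z$ at time $\tau$.

Let $\mathcal E$ be the set of $\eta\in L^1(\Omega)$ with the following property. For every compact $\mathcal C\subset L^1$ and all $R,\varepsilon>0$, there are $\tau\in(0,\varepsilon)$ and a continuous family of controls $(\omega_r)_{|r|\le R}$ of duration $\tau$ such that

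$$
\|S(\omega_r)z-z-r\eta\|_1\le\varepsilon\qquad(z\in\mathcal C,\ |r|\le R). \tag{13}
$$

By (6), all maps $S(\omega)$ of duration at most one have a common Lipschitz constant in $L^1$. This has two consequences. It suffices to verify (13) for finite sets $\mathcal C\subset C_c^\infty(\Omega)$. Also, when a fixed number of controls are concatenated, their errors add up to a fixed factor. It follows that $\mathcal E$ is a closed linear subspace of $L^1$.

**Lemma 3.** *If $\kappa\neq0$ and $p\le3$, then $G(\cdot,y_0)\in\mathcal E$ for every $y_0\in\Gamma$.*

*Proof.* Let $z$ range over a finite subset of $C_c^\infty(\Omega)$, and let $|r|\le R$. Take $U=U_r$ from Lemma 2. Let $u$ solve (3) with initial state $z$ and flux $\partial_\nu U$ on the whole boundary. Then $w=u-U$ has zero flux and satisfies

$$
w_t=\Delta w-[h(U+w)-h(U)]+\kappa\mathcal Kw+\kappa\mathcal KU,\qquad w(0)=z.
$$

Put $\bar U=\int_0^\tau|U|\,dt$. Kato's inequality, $h'\ge-c_0$ and (8) give

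$$
|w(t)|\le\mathcal P_t|z|+|\kappa|\int_0^t\mathcal P_{t-t'}\mathcal K|U(t')|\,dt'
\le C(1+\mathcal K\bar U).
$$

By (8), the same bound holds for $\mathcal Kw$. By (11), $\|\bar U\|_1\le R$ and $\bar U\le C\Phi$. Splitting $\bar U$ into its parts inside and outside $\Omega_{\delta/2}$ shows that $\mathcal K\bar U\le C_\delta$ on $\Omega_\delta$. All these constants are independent of $r$, $\tau$, $B$ and the tolerance in (12).

Define

$$
W(t)=\kappa\int_0^t\mathcal KU\,dt',\qquad y=w-z-W.
$$

Then $y(0)=0$, $|y|\le C(1+\mathcal K\bar U)$, and

$$
y_t-\Delta y=-[h(U+w)-h(U)]+\kappa\mathcal Kw+\Delta z+\gamma W-\kappa\int_0^tU\,dt'.
$$

The right side is bounded by $C_\delta$ on $\Omega_\delta$. Lemma 1, applied to $\pm y$, gives

$$
\|y(\tau)\|_1\le C_\delta\tau+C|\Omega\setminus\Omega_{2\delta}|
+CR\sup_{x'\in\overline\Omega}\int_{\Omega\setminus\Omega_{2\delta}}G(x,x')\,dx.
$$

The family $\{G(\cdot,x')\}$ is compact in $L^1$. We can therefore make this expression arbitrarily small by choosing first $\delta$ and then $\tau$.

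Next, (11) implies

$$
\|W(\tau)-\kappa rG(\cdot,y_0)\|_1
\le|\kappa|R\sup_{x'\in2B\cap\Omega}\|G(\cdot,x')-G(\cdot,y_0)\|_1
+\frac{2|\kappa|}\gamma\int_{\Omega\setminus2B}\bar U.
$$

Choose $B$ small, and then choose the tolerance in (12) small. The state

$$
u(\tau)=z+W(\tau)+y(\tau)+U(\tau)
$$

is then arbitrarily close to $z+\kappa rG(\cdot,y_0)$ in $L^1$.

Finally, let $\omega_r$ be the restriction of $\partial_\nu U_r$ to $\Gamma$. By (6) and (12), discarding the flux outside $\Gamma$ causes an arbitrarily small error. Thus $\kappa G(\cdot,y_0)\in\mathcal E$. ∎

**Lemma 4.** *If $\eta\in\mathcal E\cap C^1(\overline\Omega)$, then $|\eta|^{p-1}\eta\in\mathcal E$.*

*Proof.* Put $\mu=-\operatorname{sign}(r)|r|^{1/p}$, which is continuous in $r$. For large $\Lambda$, let $u$ be the uncontrolled solution starting from $z+\Lambda\mu\eta$, and let $\tau=\Lambda^{-p}$. Here $z$ again ranges over a finite subset of $C_c^\infty(\Omega)$.

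By (7), $\|u(t)\|_\infty\le C\Lambda$ on $[0,\tau]$. In the formula

$$
u(t)=e^{t\Delta}(z+\Lambda\mu\eta)+\int_0^te^{(t-t')\Delta}\big[-h(u)+\kappa\mathcal Ku\big]\,dt',
$$

the integral is therefore uniformly bounded. Hence $u/\Lambda\to\mu\eta$ uniformly in $x$, $t\le\tau$ and $|r|\le R$, as $\Lambda\to\infty$. By (F), the integral at $t=\tau$ converges uniformly to

$$
-|\mu\eta|^{p-1}\mu\eta=r|\eta|^{p-1}\eta.
$$

Also, since $p>2$,

$$
\Lambda\|e^{\tau\Delta}\eta-\eta\|_2\le\Lambda^{1-p/2}\|\nabla\eta\|_2\longrightarrow0.
$$

We conclude that

$$
\big\|u(\tau)-z-\Lambda\mu\eta-r|\eta|^{p-1}\eta\big\|_1\longrightarrow0.
$$

Fix $\Lambda$ large and concatenate three controls. The first translates the state approximately by $\Lambda\mu\eta$. The second is zero for a time $\tau$. The third translates approximately by $-\Lambda\mu\eta$. The first and third exist because $\eta\in\mathcal E$, and they depend continuously on $r$. This proves (13) for $|\eta|^{p-1}\eta$. ∎

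**Lemma 5.** *If $\kappa\neq0$ and $p\le3$, then $\mathcal E=L^1(\Omega)$.*

*Proof.* For a nonzero $m\in C_c^\infty(\Gamma)$ with $m\ge0$, set

$$
\theta_m=\int_\Gamma G(\cdot,y)m(y)\,dS(y).
$$

By Lemma 3 and approximation by Riemann sums, $\theta_m\in\mathcal E$. This function solves $(\gamma-\Delta)\theta_m=0$ with $\partial_\nu\theta_m=m$. It is smooth and strictly positive on $\overline\Omega$.

If $\eta\in\mathcal E\cap C^1(\overline\Omega)$, Lemma 4 and closedness give

$$
\theta_m^{p-1}\eta=\lim_{\varepsilon\to0}\frac{(\theta_m+\varepsilon\eta)^p-\theta_m^p}{p\varepsilon}\in\mathcal E.
$$

Let $\mathcal A$ be the unital algebra generated by the functions $\theta_m^{p-1}$. For any fixed admissible $m_0$, induction shows that $\theta_{m_0}\mathcal A\subset\mathcal E$.

We claim that the $\theta_m$ separate the points of $\overline\Omega$. For $n=1$, they are positive multiples of $\cosh(\sqrt\gamma x)$, which is strictly increasing.

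For $n\ge2$, suppose that $\theta_m(x)=\theta_m(x')$ for all $m$. The function $G(x,\cdot)-G(x',\cdot)$ then has zero Cauchy data on $\Gamma\setminus\{x,x'\}$. By unique continuation, it vanishes on the connected set $\Omega\setminus\{x,x'\}$. Hence $\psi(x)=\psi(x')$ for every smooth $\psi$ with zero normal derivative. This forces $x=x'$.

By the Stone–Weierstrass theorem, $\mathcal A$ is dense in $C(\overline\Omega)$. Since $\theta_{m_0}>0$, the lemma follows. ∎

The next proposition contains Theorem 1(i) as the case $N=0$.

**Proposition 2.** *Let $\kappa\ne0$, $p\le3$ and $T,\varepsilon>0$. Let $u_0,u_1,e_0,\dots,e_{N-1}\in L^2(\Omega)$. There is a continuous family of controls $(\omega_r)_{r\in[-1,1]^N}$ of duration $T$ such that*

$$
\Big\|S(\omega_r)u_0-u_1-\sum_{j<N}r_je_j\Big\|_2\le\varepsilon.
$$

*Proof.* The targets $z_r=u_1+\sum_jr_je_j$ form a compact subset of $L^2$. Choose $t_1\in(0,T)$ so small that uncontrolled evolution for time $t_1$ moves each $z_r$ by at most $\varepsilon/2$. By (7), it suffices to approach $z_r$ within a sufficiently small $\varepsilon'$ in $L^1$ at time $T'=T-t_1$, and then to apply zero control.

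Let $\tilde u$ be the uncontrolled solution from $u_0$. Apply Lemma 5 successively to the directions $u_1-\tilde u(T'),e_0,\dots,e_{N-1}$. We obtain a continuous family of controls, of common and arbitrarily short duration $\tau$, taking $\tilde u(T')$ to within $\varepsilon'/2$ of $z_r$.

Use this family on $[T'-\tau,T']$, with zero control before. Since $\tilde u(T'-\tau)\to\tilde u(T')$ as $\tau\to0$, estimate (6) completes the proof. ∎

### 4.4 Proof of Theorem 1(ii)

We first show that $\mathcal K\Phi$ is bounded when $p>3$. In that case $b<1$. The function $\psi=M_1-M_2\zeta^{2-b}$ has zero normal derivative, and

$$
(\gamma-\Delta)\psi=\gamma\psi+M_2(2-b)\big[(1-b)|\nabla\zeta|^2\zeta^{-b}-\zeta^{1-b}\big].
$$

By Hopf's lemma, $|\nabla\zeta|$ is bounded below near $\partial\Omega$. Choosing first $M_2$ and then $M_1$ large makes this expression at least $\Phi$. Thus $\mathcal K\Phi\le\psi$.

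By (4), $\operatorname{sign}(\xi)h(\xi)\ge\frac14|\xi|^p-C_2$ for some $C_2$. Choose $M>\|u_0\|_\infty$ with

$$
\tfrac14M^p>C_2+|\kappa|\big(\|\mathcal K\Phi\|_\infty+M/\gamma\big),
$$

where the last term is omitted if $\kappa=0$. We claim that $|u|\le\Phi+M$. By approximation, we may assume that $u$ is bounded and classical.

A first contact with this barrier would occur at an interior point, since $\Phi$ is infinite on the boundary. If $u=\Phi+M$ at that point, then (9) gives

$$
0\le u_t\le\tfrac14\Phi^p-\tfrac14(\Phi+M)^p+C_2+|\kappa|\mathcal K(\Phi+M)<0.
$$

This is impossible. The contact $u=-\Phi-M$ is excluded in the same way, which proves the bound.

In particular, $u$, $h(u)$ and $\kappa\mathcal Ku$ are bounded on each $\Omega_\delta$, independently of the control. For $u_0\equiv1$, apply Lemma 1 to $1-u$ with a small fixed $\delta$. It gives $u\ge1/2$ on $\Omega_{2\delta}$ for all $t\le T_0$, with $T_0>0$ independent of the control. ∎

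### 4.5 Proof of Theorem 2

Theorem 1(ii) shows that (b) implies (a). Assume (a). We may take $T\le1$, because $\bar\omega$ holds the state at $\bar u$ afterwards.

*Step 1: the high modes of the linearization.* The operator $A=\partial_{xx}-h'(\bar u)+\kappa\mathcal K$ is a bounded self-adjoint perturbation of the Neumann Laplacian. Let $(e_j)_{j\ge0}$ be an orthonormal eigenbasis, with eigenvalues $\lambda_j$ in nonincreasing order.

The min–max principle gives $\lambda_j=-\pi^2j^2+O(1)$. Variation of constants gives, for large $j$,

$$
e_j(x)=e_j(1)\cos\big(\sqrt{-\lambda_j}\,(1-x)\big)+O(1/j).
$$

Hence $|e_j(1)|\to\sqrt2$. Choose $N$ such that $\lambda_j<0$, $\lambda_j-\lambda_{j+1}\ge1$ and $|e_j(1)|\ge1$ for $j\ge N$. Let $P$ be the orthogonal projection onto the first $N$ modes, and let $Q=I-P$.

We use the following result of Tenenbaum and Tucsnak (2007). Suppose that $(\mu_j)_{j\ge1}$ is positive, $\inf_j(\mu_{j+1}-\mu_j)>0$, and $\mu_j=\pi^2j^2+O(j)$. Then, for $0<\tau\le1$ and all finite sequences $(c_j)$,

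$$
\sum_j|c_j|^2e^{-2\mu_j\tau}\le e^{C/\tau}\int_0^\tau\Big|\sum_jc_je^{-\mu_jt}\Big|^2dt.
$$

By duality, any state $z\in QL^2$ of the linearized high-mode system can be steered to zero in time $\tau$. The control is linear in $z$ and has norm at most $e^{C/\tau}\|z\|_2$.

*Step 2: a local graph of controllable states.* We use the source term method of Liu et al. (2013), solving the low modes backward in time. Put $y=u-\bar u$ and $\tilde\omega=\omega-\bar\omega$. The coefficients of $y$ satisfy

$$
\dot y_j=\lambda_jy_j+e_j(1)\tilde\omega+F_j, \tag{14}
$$

where $F=-\mathcal N(y)$ and $\mathcal N(y)=h(\bar u+y)-h(\bar u)-h'(\bar u)y$.

First regard $F$ as given. Fix $T_1\in(0,1]$, and set

$$
t_k=T_1\big(1-(2/3)^k\big),\qquad J_k=[t_k,t_{k+1}],\qquad \varepsilon_k=e^{-L(3/2)^k}.
$$

The control cost on $J_k$ is at most $e^{C'(3/2)^k}$ for some $C'>0$. Taking $L=3C'$ ensures that

$$
e^{C'(3/2)^{k+1}}\varepsilon_k^2\le\varepsilon_{k+1}.
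$$

Start with $Qy(0)=z$. On $J_k$, apply the control that would annihilate $Qy(t_k)$ if $F$ were zero. Then

$$
\|Qy(t_{k+1})\|_2\le C\|F\|_{L^1(J_k;L^2)}.
$$

Having defined $\tilde\omega$, solve the first $N$ equations of (14) backward from $Py(T_1)=0$. The energy estimate and $\sum_{i\ge k}\varepsilon_i\le C\varepsilon_k$ show that the resulting linear map $(z,F)\mapsto(y,\tilde\omega)$ satisfies

$$
\sup_k\frac{\|y\|_{Y(J_k)}+\|\tilde\omega\|_{L^2(J_k)}}{\varepsilon_k}
\le C\Big(\|z\|_2+\sup_k\frac{\|F\|_{L^1(J_k;L^2)}}{\varepsilon_k^2}\Big). \tag{15}
$$

Since $p\le3$, we have $|\partial_y\mathcal N|\le C(|y|+y^2)$. Together with $H^1(0,1)\subset L^\infty(0,1)$, this gives

$$
\|\mathcal N(y)-\mathcal N(\tilde y)\|_{L^1(J_k;L^2)}
\le C\big(\|y\|_{Y(J_k)}+\|\tilde y\|_{Y(J_k)}\big)\|y-\tilde y\|_{Y(J_k)}
$$

whenever both norms are at most one. The contraction principle in the weighted space of (15) now solves (14) with $F=-\mathcal N(y)$, for all small $z$. The solution is Lipschitz in $z$, vanishes when $z=0$, and satisfies $y(T_1)=0$.

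Define $\mathcal H(z)=Py(0)$. We have obtained a Lipschitz map $\mathcal H$ near zero in $QL^2$, with $\mathcal H(0)=0$. Every state

$$
\bar u+z+\mathcal H(z) \tag{16}
$$

can be steered exactly to $\bar u$ in time $T_1$, with $\|\tilde\omega\|_{L^2}\le C\|z\|_2$.

*Step 3: reaching the graph.* Take $T_1=T/3$. For any $z_0\in L^2$, Proposition 2 gives a continuous family of controls of duration $T/3$ with

$$
S(\omega_r)z_0=\bar u+\sum_{j<N}r_je_j+E(r),\qquad \|E(r)\|_2\le\varepsilon.
$$

The map $E$ is continuous by (6). For small $\varepsilon$, the map

$$
r\longmapsto\Big(\big\langle\mathcal H(QE(r))-PE(r),e_j\big\rangle\Big)_{j<N}
$$

sends $[-1,1]^N$ into itself. Brouwer's theorem gives a fixed point, and the corresponding state has the form (16). Thus $z_0$ can be steered exactly to $\bar u$ in time $2T/3$.

By (6), the same compact family $(\omega_r)$ works for all initial states near $z_0$, with a possibly different fixed point. The control norms can therefore be bounded uniformly on compact sets of initial states.

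*Step 4: a bound independent of $u_0$.* Apply zero control on $[0,T/3]$. By (4),

$$
\tfrac12\frac{d}{dt}\|u\|_2^2+\|u_x\|_2^2+\tfrac12\|u\|_2^{p+1}\le C\|u\|_2^2.
$$

This bounds $\|u(T/6)\|_2$ and $\int_{T/6}^{T/3}\|u\|_{H^1}^2\,dt$ independently of $u_0$. Each trajectory therefore enters a fixed ball of $H^1$ at some time in $[T/6,T/3]$.

That ball is compact in $L^2$, and the flow is jointly continuous in time and state. Hence $u(T/3)$ lies in a fixed compact set. Step 3 finishes the proof. ∎

### 4.6 Proof of Theorem 3

On each sampling interval, $e=u-\hat u$ satisfies

$$
\tfrac12\frac d{dt}\|e\|_2^2\le C\|e\|_2^2+\big(d-K\operatorname{sign}s\big)s\le C\|e\|_2^2.
$$

With exact samples, $e$ starts at zero, so every solution equals $\hat u$. Conversely, $u=\hat u$ is a solution, with the selection $d/K\in\operatorname{sign}0$. This proves existence, uniqueness and $u(t)=\bar u$ for $t\ge T$. With inexact samples, the same inequality gives the stated error bound.

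Under the additional spectral assumption, Steps 1 and 2 of Section 4.5 apply with $N=0$, after shifting the eigenvalues by a constant. For $z$ near $\bar u$, select the local control of Step 2 with $T_1=\min(T,1)$, followed by $\bar\omega$. Estimate (15) gives

$$
\sup_{t\ge0}\|u(t)-\bar u\|_2\le C\|u_0-\bar u\|_2
$$

for $u_0$ near $\bar u$. This is Lyapunov stability. ∎

## 5. Examples

For $n=1$ and $\bar u=0$, the eigenfunctions of $A$ are $\cos(j\pi x)$, with eigenvalues

$$
-\rho-j^2\pi^2+\frac{\alpha\beta}{\gamma+j^2\pi^2},\qquad j\ge0.
$$

**An unstable plant.** Take the parameters $\gamma=1/4$, $\rho=1/3$, $\alpha=1/4$ and $\beta=1/2$ of Labbadi and Lamrani (2025). The eigenvalues are simple, and the largest is $1/6$. With $f(u)=u^3$, Theorem 3 gives Lyapunov stability and convergence to zero in any prescribed time, from every initial state. With $f(u)=u^5$, or with $\alpha=0$, the state $u_0\equiv1$ cannot be brought to zero in arbitrarily short time.

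**A linearization that cannot be stabilized.** Let $\alpha\beta=-\gamma(\gamma+\pi^2)$ and $\rho<-\gamma-\pi^2$. Then $\psi=1+\cos\pi x$ is an eigenfunction with a positive eigenvalue, and $\psi(1)=0$. In the linear system, $\int_0^1\psi u\,dx$ grows exponentially whatever the input, unless it is initially zero. With $f(u)=u^3$, Theorem 2 nevertheless steers every state exactly to zero in any time.

**FitzHugh–Nagumo with a fast inhibitor.** Take $h(u)=u(u-c)(u-1)$ and $\alpha\beta<0$. In every dimension, any $L^2$ pattern can be approximated in arbitrarily short time from any open part of the boundary. On an interval, every stationary pattern can be reached exactly.

## 6. Conclusions

For absorption exponents $p>2$, a nonzero elliptic coupling makes boundary control globally effective in arbitrarily short time exactly when $p\le3$. We proved approximate controllability in every dimension. In dimension one, we also proved exact controllability to steady states and fixed-time convergence under bounded matched perturbations. The range $1<p\le2$, exact controllability in higher dimensions, and explicit bounds on the control cost are not treated here.

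## References

- Agrachev, A.A. and Sarychev, A.V. (2005). Navier–Stokes equations: controllability by means of low modes forcing. *J. Math. Fluid Mech.*, 7.
- Alalabi, A. and Morris, K. (2023). Boundary control and observer design via backstepping for a coupled parabolic-elliptic system. arXiv:2309.00093.
- Aniţa, S. and Tataru, D. (2002). Null controllability for the dissipative semilinear heat equation. *Appl. Math. Optim.*, 46.
- Coron, J.-M. and Trélat, E. (2004). Global steady-state controllability of one-dimensional semilinear heat equations. *SIAM J. Control Optim.*, 43.
- Fabre, C., Puel, J.-P. and Zuazua, E. (1995). Approximate controllability of the semilinear heat equation. *Proc. Roy. Soc. Edinburgh A*, 125.
- Fenza, K., Labbadi, M. and Ouzahra, M. (2025). Boundary feedback and observer synthesis for a class of nonlinear parabolic–elliptic PDE systems. arXiv:2507.12615.
- Fernández-Cara, E., Límaco, J. and de Menezes, S.B. (2013). Null controllability for a parabolic-elliptic coupled system. *Bull. Braz. Math. Soc.*, 44.
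- Fernández-Cara, E. and Zuazua, E. (2000). Null and approximate controllability for weakly blowing up semilinear heat equations. *Ann. Inst. H. Poincaré C*, 17.
- Glatt-Holtz, N.E., Herzog, D.P. and Mattingly, J.C. (2018). Scaling and saturation in infinite-dimensional control problems with applications to stochastic partial differential equations. *Ann. PDE*, 4.
- Guzmán, P. and Hernández, E. (2023). Stabilization of the heat equation with disturbance at the flux boundary condition. *Math. Methods Appl. Sci.*, 46.
- Henry, J. (1978). *Étude de la contrôlabilité de certaines équations paraboliques non linéaires*. Thesis, Université Paris VI.
- Keller, J.B. (1957). On solutions of $\Delta u=f(u)$. *Comm. Pure Appl. Math.*, 10.
- Labbadi, M. and Lamrani, I. (2025). Sliding mode control for a parabolic–elliptic PDE system with boundary perturbation. arXiv:2512.20244.
- Lions, J.-L. (1969). *Quelques méthodes de résolution des problèmes aux limites non linéaires*. Dunod.
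- Liu, Y., Takahashi, T. and Tucsnak, M. (2013). Single input controllability of a simplified fluid-structure interaction model. *ESAIM Control Optim. Calc. Var.*, 19.
- Marbach, F. (2014). Small time global null controllability for a viscous Burgers' equation despite the presence of a boundary layer. *J. Math. Pures Appl.*, 102.
- Marcus, M. and Véron, L. (2001). Semilinear parabolic equations with measure boundary data and isolated singularities. *J. Anal. Math.*, 85.
- Nersesyan, V. (2021). Approximate controllability of nonlinear parabolic PDEs in arbitrary space dimension. *Math. Control Relat. Fields*, 11.
- Osserman, R. (1957). On the inequality $\Delta u\ge f(u)$. *Pacific J. Math.*, 7.
- Tenenbaum, G. and Tucsnak, M. (2007). New blow-up rates for fast controls of Schrödinger and heat equations. *J. Differential Equations*, 243.
- Utkin, V. and Shi, J. (1996). Integral sliding mode in systems operating under uncertainty conditions. *Proc. 35th IEEE Conference on Decision and Control*.
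- Wang, P. and Fridman, E. (2026). Constructive continuous and sampled-data control of nonstandard singularly perturbed parabolic systems. arXiv:2611.30841.
- Xiang, S., Xiao, Y. and Zhang, C. (2026). Quantitative rapid boundary stabilization via modal decomposition and its application to the Allen–Cahn equation. arXiv:2607.03031.
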